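\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Gradient Flow and the Rank-Accuracy Trade-off for LoRA:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rushka and Klabjan showed that simultaneous, sequential and mixed LoRA updates
have the same gradient-flow limit, and used this flow to express accuracy as a
function of rank for two losses. We give short proofs of all four of their
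theorems. The limit theorem follows by comparing the algorithm with itself at
two step sizes. One elementary inequality then gives existence of the flow,
uniqueness, an $O(\alpha)$ error bound in the step size $\alpha$, and
independence of the update scheme. For both losses, the flow is described by a
single first-order scalar equation, and the rank-accuracy formulas follow
without solving it.
\end{abstract}

\section{Introduction}

Low-Rank Adaptation (LoRA) \cite{Hu} fine-tunes a frozen matrix
$W_0\in\R^{n\times m}$ by training a product $BA$, with $B\in\R^{n\times r}$ and
$A\in\R^{r\times m}$. Gradient descent (GD) can update the two factors together
or in turn, and can take several steps in one factor before moving to the other.
Theoretical studies often replace all of these schemes by gradient flow (GF).

Rushka and Klabjan \cite{RK} justify this replacement in their central result,
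\cite[Theorem~2.4]{RK}. They then compute what the flow learns at each rank $r$,
for a trace-squared loss \cite[Theorems~2.7 and~2.8]{RK} and for low-rank
approximation \cite[Theorem~2.11]{RK}. Their proofs occupy ten appendices. We
prove the four theorems at full strength in about three pages, using no result
of \cite{RK}.

\subsection{Related Work}

\subsubsection{LoRA Gradient Flow}
Xu et al.\ \cite{Xu} take GF as their model of LoRA training. The only proof we
know of the limit theorem for the full family of schemes below is that of
\cite{RK}. It starts from a solution of the ODE, bounds a local truncation
error, derives and sums a recursion for the error at grid points, and finally
estimates the error between grid points. Our proof has none of these stages.

\subsubsection{Discrete and Continuous Optimization}
Elkabetz and Cohen \cite{EC} compare ordinary GD with GF for $C^2$ objectives,
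invoking an existence theorem and a general error theorem from numerical
analysis. Zhu et al.\ \cite{Zhu} show that simultaneous and sequential updates,
with one step per block, stay $O(\alpha)$ apart for $C^3$ objectives. Here the
gradient is only locally Lipschitz and the number of steps per block is
arbitrary.

The tools we use are classical. Constructing a solution by comparing approximate
solutions is Cauchy's polygon method \cite[Chapter~1]{CL}, and the exponential
weight that replaces Gronwall's lemma is Bielecki's \cite{Bielecki}. Treating
delayed gradients as a perturbation of GF is also familiar from asynchronous
optimization \cite{SHY}.

\subsubsection{Dynamics of Linear Networks}
Decoupling by singular vectors, and hyperbolic coordinates for the resulting
scalar factorization problem, are due to Saxe, McClelland and Ganguli
\cite[Section~1.3 and Appendix~A]{Saxe}. Tarmoun et al.\ \cite{Tarmoun} obtain
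exact solutions for imbalanced initializations and relate them to Riccati
equations. Our Lemma~\ref{lem:scalar} is the scalar decay estimate of Min et
al.\ \cite[Section~3.1]{Min}, written in hyperbolic coordinates. We observe that
the same coordinates describe the entire trace-squared matrix flow, with no
spectral initialization.

\subsection{Contributions}
The theorems are those of \cite{RK}. What we contribute is a simpler route to
them.
\begin{enumerate}
\item We prove the limit theorem from one observation: every gradient is
evaluated within $O(\alpha)$ of the current point of the interpolated path. The
proof quotes no existence, continuation or error theorem for ODEs. It also shows
that the iterates need not be assumed bounded when the flow exists for all time.

\item We derive both rank-accuracy results from one scalar estimate. In
\cite{RK} they come from explicitly integrating a nonlinear second-order
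equation and then a second-order matrix equation with variable coefficients.
Neither equation is needed.

\item We obtain the expected error from the second moments of a Gaussian Gram
matrix, in place of a case analysis of fourth moments on a sphere.
\end{enumerate}

\subsection{Notation}
We write $\norm{\cdot}$ for the Frobenius or Euclidean norm, and a prime for a
time derivative. The space $\Theta=\R^{n\times r}\times\R^{r\times m}$ carries
the norm
\[
|(B,A)|=\max(\norm{B},\norm{A}),
\]
which is within a factor $\sqrt2$ of the product norm used in \cite{RK}. The
$r\times r$ diagonal matrix with entries $d_1,\dots,d_r$ is $\diag(d_i)$.

\section{Results}

\subsection{LoRA Gradient Flow Equations}

Let $g:\Theta\to\R$ be differentiable and put $F=(F_B,F_A)=-\nabla g$. Fix a
starting point $\theta_0=(B_0,A_0)$, an integer $k\ge1$ and $\lambda\in[0,1]$.
With step size $\alpha>0$, cycle $i\ge0$ of the algorithm consists of the
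updates\footnote{This is the recursion displayed and analyzed in \cite{RK}.
Their pseudocode, read literally, averages with the preceding average instead of
$B_{ik}$. Like their proof, we work with the displayed recursion.}
\begin{equation}\label{eq:gd}
\begin{aligned}
B_{ik+j+1}&=B_{ik+j}+\alpha F_B\bigl(B_{ik+j},\,A_{ik}\bigr),\\
A_{ik+j+1}&=A_{ik+j}+\alpha F_A\bigl(\lambda B_{ik}+(1-\lambda)B_{(i+1)k},\,A_{ik+j}\bigr),
\end{aligned}
\qquad 0\le j<k.
\end{equation}
The updates are simultaneous when $\lambda=1$ and sequential when $\lambda=0$.
Let $\theta_\alpha=(Y_\alpha,X_\alpha)$ be the piecewise affine path with
$\theta_\alpha(q\alpha)=(B_q,A_q)$ for $q=0,1,\dots$. The GF equation for
$\theta=(Y,X)$ is
\begin{equation}\label{eq:gf}
\theta'=F(\theta),\qquad \theta(0)=\theta_0.
\end{equation}
We make the assumptions of \cite{RK}.

\begin{assumption}[Bounded Iterates]\label{ass:iter}
There is a ball $K=\{\theta:|\theta|\le R\}$ that contains all the iterates, for
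all sufficiently small $\alpha$.
\end{assumption}

\begin{assumption}[Regularity of the Gradient]\label{ass:grad}
The gradient of $g$ is bounded and Lipschitz on every bounded set.
\end{assumption}

Choose $M,L>0$ such that
\begin{equation}\label{eq:ML}
|F(\phi)|\le M,\qquad |F(\phi)-F(\psi)|\le L|\phi-\psi|\qquad(\phi,\psi\in K).
\end{equation}
A cycle lasts for time $k\alpha$, during which the path moves by at most
$kM\alpha$. It therefore matters little where in the cycle the gradients are
evaluated. This leads to the main theorem.

\begin{theorem}[{\cite[Theorem~2.4]{RK}}]\label{thm:gf}
Under Assumptions~\ref{ass:iter} and~\ref{ass:grad}, equation \eqref{eq:gf} has
a unique solution $\theta$ on $[0,\infty)$. For all sufficiently small $\alpha$,
\begin{equation}\label{eq:rate}
|\theta_\alpha(t)-\theta(t)|\le kM\alpha\,e^{2Lt}\qquad(t\ge0).
\end{equation}
In particular, as $\alpha\to0$ the paths converge uniformly on bounded
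intervals, to a limit that depends on neither $\lambda$ nor $k$.
\end{theorem}

The proof is in Appendix~\ref{app:gf}. Uniqueness needs only
Assumption~\ref{ass:grad}, which holds for the two objectives below because they
are polynomials. To identify their flows it is thus enough to exhibit a
solution. Our solutions exist for all time, so by Remark~\ref{rem:unbounded} the
algorithm converges to them even without Assumption~\ref{ass:iter}.

\subsection{Trace-Squared Objective}

Let $m=n$ and $1\le r<n$. We compare the problems
\[
\min_W\ \tfrac12\bigl(\Tr(W_0-W)\bigr)^2
\qquad\text{and}\qquad
\min_{B,A}\ \tfrac12\bigl(\Tr(W_0-BA)\bigr)^2,
\]
with flows started at $W(0)=0$ and at $(Y(0),X(0))=(0,X_0)$.

\begin{assumption}[Nondegenerate Data]\label{ass:data}
The numbers $c=\Tr W_0$ and $\nu=\norm{X_0}^2$ are nonzero.
\end{assumption}

The full-rank flow is the linear equation $W'=(c-\Tr W)I_n$, with solution
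$W(t)=(1-e^{-nt})\,cI_n/n$. The LoRA flow is
\begin{equation}\label{eq:trace}
Y'=\Tr(W_0-YX)\,X^T,\qquad X'=\Tr(W_0-YX)\,Y^T.
\end{equation}
For a scalar function $u$ with $u(0)=0$, set
\begin{equation}\label{eq:ansatz}
Y=(\sinh u)\,X_0^T,\qquad X=(\cosh u)\,X_0.
\end{equation}
Then $Y'=u'X^T$, $X'=u'Y^T$ and $\Tr(YX)=\nu\sinh u\cosh u$. Hence
\eqref{eq:ansatz} solves \eqref{eq:trace} as soon as
\begin{equation}\label{eq:scalar}
u'=c-\nu\sinh u\cosh u,\qquad u(0)=0.
\end{equation}
The residual $\Tr(W_0-YX)$ is then $u'$ itself. Differentiating
\eqref{eq:scalar} once shows that it decays (Appendix~\ref{app:scalar}).

\begin{lemma}[Decay of the Residual]\label{lem:scalar}
For any $c\in\R$ and $\nu>0$, the solution of \eqref{eq:scalar} exists on
$[0,\infty)$, has a finite limit, and satisfies $|u'(t)|\le|c|e^{-\nu t}$.
\end{lemma}

Put $P=X_0^TX_0/\nu$. Equations \eqref{eq:ansatz} and \eqref{eq:scalar} give
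$YX=(c-u')P$, so we have proved the following.

\begin{theorem}[{\cite[Theorem~2.7]{RK}}]\label{thm:loss}
Under Assumption~\ref{ass:data}, for every $1\le r<n$ both flows converge to
global minimizers with zero loss, and
\[
W(t)\to \frac cn I_n,\qquad Y(t)X(t)\to cP=\frac{\Tr W_0}{\norm{X_0}^2}X_0^TX_0.
\]
The LoRA loss at time $t$ is at most $\frac12c^2e^{-2\nu t}$.
\end{theorem}

The effect of the rank appears in the distance between the two limits. Let
$\rho=\lim_{t\to\infty}\norm{YX-W}/\norm{W}$. Since $\Tr P=1$,
\begin{equation}\label{eq:rho}
\rho^2=n\norm{P-I_n/n}^2=n\norm{P}^2-1.
\end{equation}
Averaging over the initialization gives the rank-accuracy trade-off.

\begin{theorem}[{\cite[Theorem~2.8]{RK}}]\label{thm:error}
Under Assumption~\ref{ass:data},
\[
\rho=\frac{\sqrt{n\norm{X_0^TX_0}^2-\norm{X_0}^4}}{\norm{X_0}^2}.
\]
If $X_0$ has independent $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$, then
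\[
\E\rho^2=\frac{n^2+n-2}{nr+2},\qquad \E\rho\le\sqrt{\frac{n^2+n-2}{nr+2}}.
\]
\end{theorem}

The first formula is \eqref{eq:rho}. The expectation is computed in
Appendix~\ref{app:error}.

\subsection{Low-Rank Approximation}

Now let $1\le r<\min(n,m)$ and $g(B,A)=\frac12\norm{W_0-BA}^2$. The flow is
\begin{equation}\label{eq:mf}
Y'=(W_0-YX)X^T,\qquad X'=Y^T(W_0-YX).
\end{equation}
Fix a singular value decomposition of $W_0$, with singular values
$s_1\ge s_2\ge\cdots$. Let the columns of $U_r$ and $V_r$ be the first $r$ left
and right singular vectors, and let $\Sigma_r=\diag(s_i)$. The spectral
initialization of \cite{RK} has the following form.

\begin{assumption}[Spectral Initialization]\label{ass:spec}
We have $Y(0)=0$ and $X(0)=\diag(a_i)V_r^T$ with $a_1,\dots,a_r\ne0$. (Gaussian
$a_i$ are nonzero almost surely.)
\end{assumption}

Each singular direction carries its own copy of the scalar equation. Let $u_i$
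solve \eqref{eq:scalar} with $(c,\nu)=(s_i,a_i^2)$, and set
\begin{equation}\label{eq:mfsol}
Y=U_r\diag(a_i\sinh u_i),\qquad X=\diag(a_i\cosh u_i)V_r^T.
\end{equation}
Substituting this pair into \eqref{eq:mf} yields the last theorem.

\begin{theorem}[{\cite[Theorem~2.11]{RK}}]\label{thm:mf}
Under Assumption~\ref{ass:spec}, the solution of \eqref{eq:mf} is
\eqref{eq:mfsol}. Both factors converge, and
\[
Y(t)X(t)\to U_r\Sigma_rV_r^T,\qquad
\norm{W_0-Y(t)X(t)}^2\to\sum_{i>r}s_i^2.
\]
The limit is a best approximation of $W_0$ of rank at most $r$. The displayed
sum is its squared distance from the full-rank minimizer $W_0$, and is twice the
final loss.
\end{theorem}

The verification is in Appendix~\ref{app:mf}. The hypothesis $r<\rank W_0$ of
\cite{RK} is not needed.

\section{Conclusion}

The results of \cite{RK} rest on two short estimates. The first compares two
approximate solutions of the GF equation and shows that the update order
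disappears in the limit. The second bounds the derivative of a hyperbolic angle
and identifies the learned matrix for both losses.

The scope of the results is essentially unchanged. The updates are
deterministic, the discretization bound is useful only on bounded time
intervals, and Theorem~\ref{thm:mf} requires the leading singular vectors of
$W_0$. From a generic initialization the singular directions interact, and the
scalar reduction no longer applies to that loss.

\appendix

\section{Proof of Theorem~\ref{thm:gf}}\label{app:gf}

Fix any $T>0$. Call a continuous, piecewise $C^1$ path $\phi:[0,T]\to K$ a
\emph{$\delta$-solution} if $\phi(0)=\theta_0$ and $|\phi'-F(\phi)|\le L\delta$
at all but finitely many times.

\paragraph{Step 1: $\theta_\alpha$ is a $kM\alpha$-solution.}
Since $K$ is a product of two convex sets, it contains the path and all the
evaluation points in \eqref{eq:gd}. Thus $|\theta_\alpha'|\le M$. For
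$t\in[ik\alpha,(i+1)k\alpha]$, the matrix $Y_\alpha(t)$ is therefore within
$kM\alpha$ of each of $B_{ik},\dots,B_{(i+1)k}$, and hence of their convex
combinations. The same holds for $X_\alpha(t)$ and $A_{ik},\dots,A_{(i+1)k}$. So
each block of $\theta_\alpha'(t)$ is the corresponding block of $F$ at a point
of $K$ within $kM\alpha$ of $\theta_\alpha(t)$. By \eqref{eq:ML},
\begin{equation}\label{eq:defect}
|\theta_\alpha'-F(\theta_\alpha)|\le LkM\alpha.
\end{equation}

\paragraph{Step 2: Approximate solutions stay close.}
Let $\phi$ be a $\delta$-solution and $\psi$ an $\varepsilon$-solution, and put
$d=\max_{0\le t\le T}e^{-2Lt}|\phi(t)-\psi(t)|$. Then
\[
|\phi'-\psi'|\le L\bigl(|\phi-\psi|+\delta+\varepsilon\bigr)
\le L(d+\delta+\varepsilon)e^{2Lt}.
\]
Integrating from $0$ gives
$|\phi(t)-\psi(t)|\le\frac12(d+\delta+\varepsilon)e^{2Lt}$. Hence
$d\le\frac12(d+\delta+\varepsilon)$, that is,
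\begin{equation}\label{eq:compare}
|\phi(t)-\psi(t)|\le(\delta+\varepsilon)e^{2Lt}.
\end{equation}

\paragraph{Step 3: Passing to the limit.}
Since $T$ is arbitrary, Steps 1 and 2 give, for small step sizes $\alpha,\beta$,
\[
|\theta_\alpha(t)-\theta_\beta(t)|\le kM(\alpha+\beta)e^{2Lt}\qquad(t\ge0).
\]
By the Cauchy criterion, $\theta_\beta$ converges uniformly on bounded intervals
as $\beta\to0$, to a continuous path $\theta:[0,\infty)\to K$ that satisfies
\eqref{eq:rate}. Integrating the estimate \eqref{eq:defect} and letting
$\alpha\to0$ gives $\theta(t)=\theta_0+\int_0^tF(\theta(s))\,ds$, which is
\eqref{eq:gf}. Finally, any two solutions on $[0,T]$ lie in a common ball. With
that ball as $K$ they are $0$-solutions, and so coincide by \eqref{eq:compare}.
\qed

\begin{remark}[Dropping Assumption~\ref{ass:iter}]\label{rem:unbounded}
Suppose instead that Assumption~\ref{ass:grad} holds and that \eqref{eq:gf} has
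a solution $\theta$ on $[0,\infty)$. Given $T$, choose the radius $R$ of $K$ so
that $|\theta|\le R-1$ on $[0,T+1]$, and take $M,L$ as in \eqref{eq:ML}. Then
\eqref{eq:rate} holds on $[0,T]$ whenever $k\alpha\le1$ and
$kM\alpha e^{2L(T+1)}\le1$.

Indeed, let $\Pi:\Theta\to K$ be nearest-point projection in each block. The
field $F\circ\Pi$ satisfies \eqref{eq:ML} on all of $\Theta$, and $\theta$ is
its flow on $[0,T+1]$. Run \eqref{eq:gd} with this field. Steps 1 and 2, with
$\Theta$ in place of $K$, give \eqref{eq:rate} on $[0,T+1]$ for the modified
run. Every cycle that starts by time $T$ therefore stays in $K$, together with
its evaluation points. Since $F\circ\Pi=F$ on $K$, these cycles are those of the
original algorithm.
\end{remark}

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

We use the standard fact that a smooth autonomous initial-value problem on $\R$
has a unique maximal solution, which exists for all $t\ge0$ if it stays bounded.
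Differentiating \eqref{eq:scalar} gives $u''=-\nu\cosh(2u)\,u'$, with $u'(0)=c$.
Since $\cosh\ge1$,
\[
|u'(t)|=|c|\exp\Bigl(-\nu\int_0^t\cosh(2u(s))\,ds\Bigr)\le|c|e^{-\nu t}.
\]
The right side is integrable on $[0,\infty)$. So $u$ is bounded, exists for all
$t\ge0$, and converges. \qed

\begin{remark}[Closed Form]
None of the theorems needs an explicit trajectory, but one is easily recovered.
By \eqref{eq:scalar}, $v=\tanh u$ solves $v'=c(1-v^2)-\nu v$ with $v(0)=0$.
Hence
\[
\tanh u(t)=\frac{2c\tau}{\kappa+\nu\tau},\qquad
\kappa=\sqrt{\nu^2+4c^2},\qquad \tau=\tanh\frac{\kappa t}{2},
\]
since for this function both sides of the equation equal
$c\kappa^2(1-\tau^2)/(\kappa+\nu\tau)^2$. This puts \eqref{eq:ansatz} and
\eqref{eq:mfsol} in closed form.
\end{remark}

\section{Proof of Theorem~\ref{thm:error}}\label{app:error}

Scaling $X_0$ does not change $P$, so take $\sigma=1$. As in \cite{RK}, we use
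that the length and direction of $X_0$ are independent, its density being
radial. Thus $\nu$ and $P$ are independent, and
$\E\norm{X_0^TX_0}^2=\E\nu^2\cdot\E\norm{P}^2$.

A standard Gaussian vector $\mathbf z\in\R^p$ has
$\E\norm{\mathbf z}^4=3p+p(p-1)=p(p+2)$. So $\E\nu^2=nr(nr+2)$, and each of the
$n$ diagonal entries of $X_0^TX_0$ has second moment $r(r+2)$. Each of the other
$n(n-1)$ entries is the inner product of two independent standard Gaussian
vectors in $\R^r$, and has second moment $r$. By \eqref{eq:rho},
\[
\E\rho^2=n\cdot\frac{nr(r+2)+n(n-1)r}{nr(nr+2)}-1=\frac{n^2+n-2}{nr+2}.
\]
The last claim follows from $(\E\rho)^2\le\E\rho^2$. \qed

\section{Proof of Theorem~\ref{thm:mf}}\label{app:mf}

The pair \eqref{eq:mfsol} has the required initial value. Put $D=\diag(u_i')$.
By \eqref{eq:scalar}, $YX=U_r(\Sigma_r-D)V_r^T$. Since $W_0V_r=U_r\Sigma_r$ and
$U_r^TW_0=\Sigma_rV_r^T$,
\[
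(W_0-YX)X^T=U_rD\diag(a_i\cosh u_i)=Y',\qquad
Y^T(W_0-YX)=\diag(a_i\sinh u_i)DV_r^T=X'.
\]
So \eqref{eq:mfsol} is the solution of \eqref{eq:mf}. By Lemma~\ref{lem:scalar},
both factors converge and $D\to0$. Hence $YX\to U_r\Sigma_rV_r^T$, whose squared
distance from $W_0$ is $\sum_{i>r}s_i^2$. This is optimal by the
Eckart--Young--Mirsky theorem, which states that
$\min_{\rank W\le r}\norm{W_0-W}^2=\sum_{i>r}s_i^2$. \qed

\end{document}
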